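\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\con}{\operatorname{con}}

\title{Exact Decompilation of Sum-Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{Bayesian network} (BN) displays its structure, whereas a \emph{sum-product network} (SPN) compiled from it offers fast inference and conceals that structure.
Butz, Oliveira and Peharz showed that an SPN compiled by variable elimination in reverse topological order can be decompiled into the \emph{moral closure} of the BN, a supergraph without v-structures.
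We recover the graph of the BN itself, and we do not fix a compiler.
Our algorithm runs in polynomial time and returns every hidden variable, every number of states and every directed edge.
It is exact on every arithmetic circuit for the network polynomial, whatever the parameter values.
It is also exact on every marginalized deterministic SPN for the BN with rational weights, even renormalized ones, for all but a $\delta$ fraction of the tables with $m$ entries of $\Theta(\log^2(m/\delta))$ bits.
The tables can be recovered too, in quasi-polynomial time in general.
For the compiler of Butz et al., exact recovery of the graph needs only one row in each table that is not a rearrangement of another.
With no condition on the tables, finding a sparsest BN that compiles to a given SPN is NP-hard.
\end{abstract}

\section{Introduction}

Bayesian networks (BNs) and sum-product networks (SPNs) \citep{poon2011sum} have opposite strengths.
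The graph of a BN says which variables depend directly on which, but inference in it can be hard.
An SPN computes marginals in linear time, but its graph describes a calculation and is difficult to read as a model.
It is therefore useful to translate in both directions.

Compilation, the translation from BNs to circuits, was developed by \citet{darwiche2003differential}.
It can follow any elimination order or jointree, so one BN has many different circuits.
Marginalizing a variable then erases its name from the circuit, and normalizing the weights can erase the original parameters.
Decompilation asks how much of the BN can still be found.

Several constructions turn an SPN into \emph{some} BN.
\citet{zhao2015} and \citet{peharz2017} create a hidden variable for each sum node.
\citet{zhang2025} turn a structured-decomposable SPN into a tree-shaped BN.
None of these aims to return the BN that was compiled, and \citet{papantonis2020} observe that the first two never give an observed variable a child.
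\citet{gorgen2018} solve a related inverse problem: they list the staged trees that have a given interpolating polynomial.
Their input has one monomial per joint state, so for a BN it is exponentially long in the number of variables.

The strongest recovery guarantee that we know for compiled SPNs is due to \citet{butz2020}.
Their compiler BN2SPN eliminates variables in reverse topological order and marginalizes some internal variables.
Their main theorem states that their decompiler SPN2BN then returns the \emph{moral closure} of the BN, obtained by joining non-adjacent parents of a common child until no such pair remains.
The guarantee concerns one compiler, and it gives the original graph only when that graph has no v-structure.

In this paper, we remove both restrictions.
We assume that the induced trees of the SPN correspond to the joint states of the BN.
This holds for every deterministic SPN that computes the joint distribution, and it survives marginalization and normalization.
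Our main result, Theorem~\ref{th:main}, recovers the original graph in polynomial time, with any set of variables hidden, in each of three cases:
\begin{enumerate}
\item[(a)] the input is an arithmetic circuit with one leaf per parameter;
\item[(b)] the parameters have been copied onto sum edges and are pairwise distinct;
\item[(c)] the weights are arbitrary rationals and the parameters satisfy a divisibility condition.
\end{enumerate}
Theorem~\ref{th:tables} recovers the tables as well.
Theorem~\ref{th:smooth} shows that the condition in (c) holds for almost all tables of polylogarithmic precision.
For BN2SPN itself, Theorem~\ref{th:verto} needs much less than (b), and Theorem~\ref{th:hard} shows what goes wrong with no condition at all.

For example, take the BN $A\to B\to X\leftarrow D\leftarrow C$ with only $X$ observed.
\citet{butz2020} report that their round trip adds the edges $B\to C$ and $B\to D$ to this graph.
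Our algorithm returns the four hidden variables and the four original edges, under any elimination order.

\section{Sum-Product Networks}
\label{sec:back}

We first fix notation for BNs, SPNs and arithmetic circuits.

A BN $\B$ consists of a directed acyclic graph (DAG) on $n$ variables and one conditional probability table (CPT) per variable.
Variable $V$ has $r_V\ge2$ states, parents $Pa(V)$ and children $Ch(V)$.
Put
\[
F_V=\{V\}\cup Pa(V),\qquad N_V=\{V\}\cup Ch(V),
\]
so that $U\in F_V$ if and only if $V\in N_U$.
The CPT of $V$ has one \emph{entry} for each state of $F_V$.
Entries with the same state of $Pa(V)$ form a \emph{row}, which sums to one.
There are $m$ entries in total, and we assume that all are positive.
A joint state $\omega\in\Omega$ \emph{selects} one entry from each CPT, and $P(\omega)$ is their product.
Each variable is either \emph{observed} or \emph{hidden}.

A \emph{cylinder} is a subset of $\Omega$ obtained by fixing some variables.
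Two cylinders meet if and only if they agree on the variables that both fix.
Hence cylinders that meet pairwise have a common point.
The \emph{entry event} of an entry is the cylinder of states that select it.
Different entries have different events, because the sets $F_V$ are distinct.
We write $\theta(E)$ for the entry with event $E$.

\begin{definition}
An \emph{SPN} is a rooted DAG whose internal nodes are sums and products, and whose leaves are indicators $\lambda_{X=x}$ or the constant $1$.
Edges leaving a sum have positive weights.
The subgraphs below different edges of a product share no node other than constant leaves.
\end{definition}

We write a univariate leaf distribution as a sum over indicators.
Weights need not be normalized.
Children are unordered, and internal nodes carry no variable names.

The \emph{scope} of a node is the set of variables with an indicator below it.
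An SPN is \emph{complete} if the children of each sum have equal scopes, and \emph{decomposable} if the children of each product have disjoint scopes.
It is \emph{deterministic} if, at every joint state, at most one edge of each sum leads to a nonzero child.
To \emph{marginalize} a variable is to replace its indicators by $1$, which makes it hidden.

The \emph{network polynomial} of $\B$ has one monomial for each $\omega$: the product of the indicators of $\omega$ and the entries selected by $\omega$, all regarded as indeterminates \citep{darwiche2003differential}.
An \emph{arithmetic circuit} (AC) for $\B$ is any circuit of additions and multiplications that computes this polynomial from one leaf per indeterminate.
We view a parameter leaf as a sum with a single edge, weighted by the entry, that leads to the constant $1$.
All other weights are $1$.

An \emph{induced tree} $T$ \citep{zhao2016} is formed from the root by following one edge of every sum reached and all edges of every product reached.
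Its weight $w(T)$ is the product of the weights on it.

\begin{definition}
\label{def:real}
An SPN $\Sp$ \emph{realizes} $\B$ if there is a bijection $\omega\mapsto T_\omega$ from $\Omega$ to the induced trees of $\Sp$ such that $w(T_\omega)=P(\omega)$, and the indicator leaves of $T_\omega$ are $\lambda_{X=\omega_X}$, once for each observed $X$.
\end{definition}

Lemma~\ref{lem:real} will show that the usual compilers produce such SPNs.
The decompiler is given neither the bijection nor any information about the hidden variables.

\section{SPN Decompilation}
\label{sec:dec}

Our decompiler has two phases.
The first finds the entry events, without knowing which CPTs they belong to.
The second reads the DAG from their pairwise intersections.

An entry event may contain exponentially many states, so we represent it on the SPN.

\begin{definition}
A \emph{score} $f$ assigns rational numbers to the sum edges and indicator leaves of $\Sp$, with default value $0$.
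We write $f(\omega)$ for their total over $T_\omega$.
A score is a \emph{marker} of $E\subseteq\Omega$ if $f(\omega)=1$ on $E$ and $f(\omega)=0$ elsewhere.
\end{definition}

A standard upward pass computes $\max f=\max_\omega f(\omega)$, a maximizing tree, and the number and total weight of the maximizing trees.
At a product, add the maxima and multiply the counts and weights.
At a sum, keep the best edges and add their counts and weighted totals.
No edge occurs twice in a tree, so all numbers have polynomial length.

Let $f$ and $g$ mark nonempty events.
The events are disjoint if and only if $\max(f+g)=1$, and equal if and only if $\max(f-g)=\max(g-f)=0$.
For observed $X$, the score that puts $1$ on the leaves $\lambda_{X=x}$ marks the event $X=x$.

Markers of entry events are easy to find when the entries are visible as weights.
When they are not, we use their prime factors.

\begin{definition}
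Let $y\ge2$ be an integer.
The entries of $\B$ are \emph{$y$-separated} if they are $a_1/2^b,\dots,a_m/2^b$ for integers $a_i$ and $b$, every $a_i$ has a prime factor greater than $y$, and no prime greater than $y$ divides both $a_i$ and $a_j$ for $i\ne j$.
\end{definition}

For an SPN $\Sp$ that realizes $\B$, our three cases are the following.
\begin{enumerate}
\item[(a)] $\Sp$ is an AC for $\B$ with the hidden variables marginalized.
\item[(b)] The entries are pairwise distinct, and the weights other than $1$ on each $T_\omega$ are the entries selected by $\omega$, once each.
\item[(c)] The weights are rational, the entries are $y$-separated, and $y$ is given.
\end{enumerate}

Recognizing monomials by their prime factors is an idea from sparse interpolation \citep{benor1988}.
Here we cannot choose the numbers, and we must avoid factoring them.
A \emph{coprime base} of a list of positive integers is a set of pairwise coprime integers greater than $1$ such that each listed number is a product of their powers.
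One can be computed in deterministic polynomial time \citep{bach1993}.

\begin{algorithm}[ht]
\caption{Finding the entry events}
\label{alg:mark}
\begin{algorithmic}[1]
\State In case (a), return for each parameter leaf the score that is $1$ on its edge
\State In case (b), return for each weight $\theta\ne1$ the score that is $1$ on the edges of weight $\theta$
\State In case (c), remove all prime factors $p\le y$ from the numerators and denominators of the weights
\State Compute a coprime base $\mathcal Q$ of the remaining integers
\For{each $q\in\mathcal Q$}
  \State Let $f_q$ give each edge the exponent of $q$ in its numerator minus that in its denominator
  \If{$\max f_q>0$} keep $f_q/\max f_q$ \EndIf
\EndFor
\State Return the kept scores, only one for each event
\end{algorithmic}
\end{algorithm}

\begin{example}
\label{ex:primes}
Consider $X\to Y$, with the row $(3,29)/32$ for $X$ and the rows $(13,19)/32$ and $(7,25)/32$ for $Y$.
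These entries are $2$-separated.
A normalized SPN that branches on $Y$ first has the weights $(121,391)/512$ at its root, followed by $(39,203)/242$ and $(57,725)/782$.
No weight is an entry.
A coprime base is $\{121,391,3,29,13,19,7,25\}$.
The exponents of $121$ and $391$ cancel on every induced tree.
The other six elements mark the six entry events.
\end{example}

For the second phase, fix any induced tree $T_\omega$.
Exactly $n$ entry events contain $\omega$, one from each CPT.
We call them the \emph{base events}, and they become the vertices of the output.

\begin{definition}
The \emph{conflict set} $\con(E)$ of an event $E$ is the set of base events disjoint from $E$.
A member of a family of sets is \emph{irreducible} if it is nonempty and is not the union of the members properly contained in it.
\end{definition}

\begin{algorithm}[ht]
\caption{Finding the DAG}
\label{alg:dag}
\begin{algorithmic}[1]
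\State Choose an induced tree $T_\omega$, and let $\mathcal V$ be its set of base events
\State Let $\mathcal N$ be the irreducible members of $\{\con(E): E\text{ an entry event}\}$
\State $R=\emptyset$
\While{$R\ne\mathcal V$}
  \State Choose $N\in\mathcal N$ such that $N\setminus R$ has a single element $V$
  \State Assign $N$ to $V$, add the edges $(V,W)$ for $W\in N\setminus\{V\}$, and add $V$ to $R$
\EndWhile
\For{each observed $X$}
  \State Choose $x\neq\omega_X$, and give the name $X$ to the vertex assigned $\con(X=x)$
\EndFor
\State Let $g_1,\dots,g_n$ be the markers of $\mathcal V$ in a topological order
\State Let $t_k$ be the number of trees maximizing $g_1+\dots+g_k$, for $0\le k\le n$
\State Return the DAG, giving its $k$-th vertex $t_{k-1}/t_k$ states
\end{algorithmic}
\end{algorithm}

\begin{example}
For $A\to B\to X\leftarrow D\leftarrow C$, denote each base event by its variable.
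The nonempty conflict sets are
\[
\{X\},\ \{B,X\},\ \{D,X\},\ \{A,B\},\ \{C,D\},\ \{A,B,X\},\ \{C,D,X\},\ \{B,D,X\}.
\]
The first five are irreducible.
Taken in this order, they are assigned to $X,B,D,A,C$, and they yield the four original edges.
\end{example}

\section{Theoretical Foundation}
\label{sec:th}

We first prove that the decompiler is exact.
We then determine which compilers and parameters it covers.

\subsection{On SPN Decompilation}

Throughout this subsection, $\Sp$ realizes $\B$.

\begin{lemma}
\label{lem:mark}
In each of the cases (a), (b) and (c), Algorithm~\ref{alg:mark} returns one marker for each entry event and nothing else.
\end{lemma}
\begin{proof}
In case (a), a parameter leaf lies on $T_\omega$ exactly when $\omega$ selects its entry.
In case (b), every edge lies on some induced tree, so every weight other than $1$ is an entry.
Every entry is less than $1$ and occurs as a weight.
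By distinctness, it occurs once on $T_\omega$ if $\omega$ selects it, and otherwise not at all.

In case (c), let $v_p$ denote the exponent of a prime $p$ in a rational number.
Take $q\in\mathcal Q$ that occurs in some weight, and a prime $p$ dividing $q$.
Then $p>y\ge2$, and $p$ divides no other member of $\mathcal Q$.
Applying $v_p$ to $w(T_\omega)=P(\omega)$ gives
\begin{equation}
\label{eq:val}
v_p(q)\,f_q(\omega)=\sum_{i\,:\,\omega\text{ selects entry }i}v_p(a_i).
\end{equation}
At most one $a_i$ is divisible by $p$.
If none is, then $f_q$ vanishes on $\Omega$ and is discarded.
If $a_i$ is, then $f_q$ is a positive constant on the event of entry $i$ and zero elsewhere.
Thus every kept score marks an entry event.

Conversely, each $a_i$ has a prime factor $p>y$.
If $\omega$ selects entry $i$, then $v_p(w(T_\omega))>0$.
So $p$ divides the numerator of some weight, and hence some $q\in\mathcal Q$.
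By \eqref{eq:val}, this $q$ yields a marker for entry $i$.
\end{proof}

The next lemma shows that the conflict sets determine all edges and their directions.

\begin{lemma}
\label{lem:dag}
Identify each base event with the variable whose CPT it belongs to.
Then $\mathcal N=\{N_U: U\text{ a variable}\}$, and the loop of Algorithm~\ref{alg:dag} builds the DAG of $\B$, whatever choices it makes.
\end{lemma}
\begin{proof}
Let $E$ be a cylinder, and let $D$ be the set of variables that $E$ fixes to a value different from their value in $\omega$.
The base event of $V$ is disjoint from $E$ exactly when $F_V$ meets $D$.
Therefore
\begin{equation}
\label{eq:con}
\con(E)=\bigcup_{U\in D}N_U .
\end{equation}
Each $N_U$ is the conflict set of an entry event: take the base event of $U$ and change the value of $U$ alone.
Together with \eqref{eq:con}, this shows that every irreducible conflict set is some $N_U$.

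Suppose that $N_U$ is not irreducible.
Then $U$ lies in a conflict set properly contained in $N_U$.
By \eqref{eq:con}, $U\in N_W\subsetneq N_U$ for some $W\ne U$.
Now $U\in N_W$ gives an edge $W\to U$, while $W\in N_W\subseteq N_U$ gives an edge $U\to W$.
This contradicts acyclicity, and the first claim follows.

The loop maintains the invariant that $N_U\subseteq R$ for every $U\in R$.
If $N_U\setminus R$ has a single element, then $U\notin R$ by the invariant, so that element is $U$.
The algorithm therefore assigns $N_U$ to $U$, adds exactly the edges leaving $U$, and preserves the invariant.
A choice always exists, since we may take the last variable outside $R$ in a topological order.
\end{proof}

We can now prove our main result.

\begin{theorem}
\label{th:main}
Let $\B$ be a BN with any set of hidden variables, and let $\Sp$ be any SPN that realizes $\B$.
In each of the cases (a), (b) and (c), Algorithms~\ref{alg:mark} and~\ref{alg:dag} return the DAG of $\B$, the number of states of every variable, and the name of every observed variable.
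They run in deterministic time polynomial in the encoding length of $\Sp$ and, in case (c), in $y$.
\end{theorem}
\begin{proof}
The DAG is correct by Lemmas~\ref{lem:mark} and~\ref{lem:dag}.
For observed $X$ and $x\ne\omega_X$, Equation~\eqref{eq:con} gives $\con(X=x)=N_X$, so the names are correct.

Let $V_1,\dots,V_n$ be the topological order used.
The maximizers of $g_1+\dots+g_k$ are the states in all of the first $k$ base events.
Since $F_{V_1}\cup\dots\cup F_{V_k}=\{V_1,\dots,V_k\}$, these are the states that agree with $\omega$ on $V_1,\dots,V_k$.
Hence $t_k=\prod_{j>k}r_{V_j}$ and $t_{k-1}/t_k=r_{V_k}$.

Small primes are removed by trial division.
The number of scores is at most the encoding length of $\Sp$, so the same bound holds for $m$ and $n$.
The remaining work consists of one coprime base, polynomially many upward passes, and comparisons among at most $m$ subsets of $\mathcal V$.
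\end{proof}

We next recover the CPTs.
The states of hidden variables have no names in $\Sp$, so some renaming is unavoidable.
We use the theorem of \citet{babai2016} that an isomorphism between two isomorphic vertex-colored graphs on $k$ vertices can be found in time $\exp((\log k)^{O(1)})$.
The intersection graph to which we apply it is an instance of the microstructure of a constraint problem \citep{jegou1993}.

\begin{theorem}
\label{th:tables}
Under the hypotheses of Theorem~\ref{th:main}, one can compute in quasi-polynomial time CPTs for the output DAG whose joint distribution is $P\circ\pi$, where $\pi$ is a permutation of $\Omega$ that preserves all observed values.
In particular, $\Sp$ realizes the resulting BN.
The time is polynomial if no two hidden variables have the same set of children.
\end{theorem}
\begin{proof}
Once the row of an entry event $E$ is known, $\theta(E)$ is $P(E)$ divided by the total probability of the events in that row.
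These probabilities come from upward passes.
So we only need to arrange the entry events into tables.

\emph{The general case.}
Let $\Gamma$ have a vertex for each entry event and a further vertex for each event $X=x$ with $X$ observed.
Join two vertices when their events meet.
Give the entry events one color, and each further vertex a color of its own.
We can build one copy of $\Gamma$ from the markers, and a second copy, with explicit cylinders as vertices, from the output of Theorem~\ref{th:main}.
Compute an isomorphism from the second copy to the first.
After identifying the output with the DAG of $\B$, this is an automorphism $\varphi$ of $\Gamma$.

Cylinders that meet pairwise have a common point, and the entry events containing a state determine that state.
Hence the maximal cliques of $\Gamma$ are the sets $\{E:\omega\in E\}$, one for each $\omega$.
It follows that $\varphi(E)=\pi(E)$ for a permutation $\pi$ of $\Omega$.
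The colors force $\pi$ to preserve observed values.

We claim that $\pi$ maps rows onto rows.
Let $G_\omega$ be the DAG that Lemma~\ref{lem:dag} puts on the entry events containing $\omega$.
Its construction uses only disjointness, so $\pi$ maps $G_\omega$ isomorphically onto $G_{\pi(\omega)}$.
Take an entry event $E$ of a variable $V$, and a state $\omega\in E$.
Let $H$ be the intersection of the vertices of $G_\omega$ other than $E$ and its descendants, with $H=\Omega$ if there are none.
Then $H$ fixes exactly the variables other than $V$ and its descendants.
For $\omega'\in H$, the vertices of $G_{\omega'}$ that do not contain $H$ belong to $V$ and its descendants.
They induce a subgraph whose unique source belongs to $V$.
As $\omega'$ ranges over $H$, this source ranges over the row of $E$.
This description of rows is preserved by $\pi$, which proves the claim.

Placing $\theta(\varphi(E))$ at position $E$ therefore gives valid CPTs.
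Their product at $\omega$ is $P(\pi(\omega))$.

\emph{The polynomial case.}
If the hidden variables have distinct sets of children, there is only one isomorphism between $G_\omega$ and $G_{\omega'}$ that respects observed names.
It is found in reverse topological order, by matching observed vertices by name and hidden vertices by their children.
Running Algorithm~\ref{alg:dag} from a tree in each entry event thus tells us which CPT that event belongs to.
The rest of the proof uses only this information.

Two entry events of $U$ meet a common entry event of $W$ exactly when they agree on $F_U\cap F_W$.
They lie in the same row exactly when this holds for every parent $W$ of $U$.
So the rows are known.

For hidden $U$, put $J_U=\bigcap_{W\in N_U}F_W$.
Two assignments that agree on an intersection $I\cap I'$ are linked by a third that agrees with the first on $I$ and with the second on $I'$.
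Hence agreement on $J_U$ is the equivalence relation generated by agreement on the sets $F_U\cap F_W$ for $W\in N_U$.
We can therefore compute its classes, which we call blocks.
A row of $U$ meets $r_U$ blocks, namely those that share its values on $J_U\setminus\{U\}$.
So two rows meet either the same blocks or disjoint sets of blocks.
Number each such set of blocks arbitrarily by the states of $U$.

This defines a new coordinate $\omega^*_U$, obtained from $\omega_U$ by a permutation that depends only on the values of $J_U\setminus\{U\}\subseteq Pa(U)$.
For observed $U$, put $\omega^*_U=\omega_U$, which we read from the markers of the events $U=u$.
If $U$ is a hidden parent of $W$, then $J_U\subseteq F_U\cap F_W\subseteq Pa(W)$.
Thus $\omega^*_{Pa(W)}$ is a function of $\omega_{Pa(W)}$, and $\omega^*_{F_W}$ is a function of $\omega_{F_W}$.
These functions, and $\omega\mapsto\omega^*$, can be inverted along a topological order.
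So in the new coordinates the entry events of $W$ are again the cylinders on $F_W$, with the same rows.
For $U\in F_W$, the value of $\omega^*_U$ on such an event $E$ is its value on any entry event of $U$ that meets $E$.
We place $\theta(E)$ at the position so found, and take $\pi(\omega^*)=\omega$.
\end{proof}

The polynomial case includes hidden Markov models and all fully observed BNs.

\subsection{Compilation and Decompilation}

We first check that Definition~\ref{def:real} does not depend on a choice of compiler.
\emph{Local normalization} \citep{peharz2015} multiplies the weight of each sum edge $(S,C)$ by $z_C/z_S$, where $z$ gives the value of a node when all leaves are $1$.

\begin{lemma}
\label{lem:real}
Every AC for $\B$, and every complete, decomposable and deterministic SPN with indicator leaves that computes $P$, realizes $\B$ with all variables observed.
Realization is preserved by marginalizing any variables and by local normalization.
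\end{lemma}
\begin{proof}
Expanding an AC involves no cancellation, and the network polynomial is multilinear.
So the children of a product share no node, and the expansion has one monomial per induced tree.
The monomials of the network polynomial are distinct and have coefficient $1$, which gives the bijection.

In a complete and decomposable SPN, an induced tree has one indicator per variable and so specifies a state.
The value of the SPN at $\omega$ is the total weight of the trees that specify $\omega$.
There is such a tree because $P(\omega)>0$.
Two such trees would diverge at a sum with two nonzero children, contradicting determinism.

Marginalization changes neither the choices at sums nor the weights.
Under local normalization, the factors along a tree telescope to $1/z_{\mathrm{root}}$, and $z_{\mathrm{root}}=\sum_\omega P(\omega)=1$.
\end{proof}

We now show that case (c) is typical.

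\begin{definition}
Let $Q=2^b$ and $0<\sigma\le1$.
Random CPTs with positive entries $a_i/Q$, $a_i\in\mathbb Z$, are \emph{$\sigma$-diffuse} if two bounds hold.
Each $a_i$ takes any given value with probability at most $(\sigma Q)^{-1}$.
Each pair $(a_i,a_j)$ with $i\ne j$, unless it forms a whole row, takes any given value with probability at most $(\sigma Q)^{-2}$.
\end{definition}

\begin{example}
\label{ex:uniform}
Choose the CPTs uniformly among all those of this form.
There are $\binom{Q-1}{k-1}$ possible rows of length $k\le Q$.
Fixing one entry leaves at most $\binom{Q-2}{k-2}$ of them, a fraction at most $k/Q$.
For $k\ge3$, fixing two leaves at most $\binom{Q-3}{k-3}$, a fraction at most $(k/Q)^2$.
Rows are independent, so the CPTs are $(1/m)$-diffuse.
\end{example}

\begin{example}
In the spirit of smoothed analysis \citep{spielman2004}, start from any CPTs of this form.
Add independent uniform elements of $\{0,\dots,M-1\}$ to all numerators of a row but one.
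Subtract their total from the remaining numerator, which we assume stays positive.
The result is $(M/Q)$-diffuse.
\end{example}

\begin{theorem}
\label{th:smooth}
Fix a DAG and state spaces, and let the CPTs be $\sigma$-diffuse.
Let $0<\delta<1$, $y=\lceil m^2/(\sigma^2\delta)\rceil$ and $b\ge5(\log_2y)^2$.
With probability at least $1-\delta$, the entries are $y$-separated.
Theorems~\ref{th:main} and~\ref{th:tables} then apply simultaneously to every set of hidden variables and every SPN with rational weights that realizes $\B$.
\end{theorem}
\begin{proof}
Two numerators that form a whole row sum to $2^b$, so they share no odd prime.
For any other pair, a prime $p$ divides both with probability at most $(Q/p)^2(\sigma Q)^{-2}=(\sigma p)^{-2}$.
Since $\sum_{p>y}p^{-2}\le1/y$, some pair shares a prime greater than $y$ with probability at most $m^2/(2\sigma^2y)\le\delta/2$.

Let $\Psi$ count the integers in $[1,Q]$ with no prime factor greater than $y$.
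We bound $\Psi$ by the method of \citet{rankin1938}.
Put $s=1-1/\log_2y$, which is at least $1/2$ because $y\ge4$.
For a prime $p\le y$, we have $p^{-s}\le2/p$ and $p^{-s}\le2^{-1/2}$.
Also, $-\ln(1-t)\le2t$ for $0\le t\le2^{-1/2}$.
Bounding each counted integer $a$ by the term $(Q/a)^s\ge1$ gives
\[
\Psi\le Q^s\prod_{p\le y}\frac1{1-p^{-s}}
\le Q^s\exp\Bigl(4\sum_{p\le y}\frac1p\Bigr)
\le Q\,2^{-b/\log_2y}\,y^4\le\frac Qy .
\]
So some numerator lacks a prime factor greater than $y$ with probability at most $m/(\sigma y)\le\delta/m\le\delta/2$.
\end{proof}

In Example~\ref{ex:uniform}, we get $y=\lceil m^4/\delta\rceil$.
Thus $O(\log^2(m/\delta))$ bits per entry suffice, and the DAG is found in time polynomial in the length of $\Sp$ and in $1/\delta$.
The compiler may be chosen after the CPTs are known.

In case (c), edge directions come from exact arithmetic and not from conditional independence.
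The SPN of Example~\ref{ex:primes} also realizes a BN $Y\to X$, whose entries are not separated.
Indeed, $X\to Y$ and $Y\to X$ describe the same positive distributions, by a smooth change of parameters.
No decompiler of arbitrary normalized SPNs can therefore be exact for almost all \emph{real} parameters of both DAGs.
This is why Theorem~\ref{th:smooth} concerns entries of finite precision.

We finally return to the compiler BN2SPN of \citet{butz2020}.
It marginalizes only internal variables, so we take variables without children to be observed.
Its output has the following form.

Eliminating $V$ multiplies the CPT of $V$ by the previously created factors that mention $V$.
Summing out $V$ leaves a factor over a set $K_V\supseteq Pa(V)$ of predecessors of $V$.
If $K_V\neq\emptyset$, this factor is consumed by the last member of $K_V$, which is the parent of $V$ in the \emph{elimination forest}.
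A forest child $W$ of $V$ has $K_W\subseteq K_V\cup\{V\}$, so $K_V$ consists of forest ancestors of $V$.

The SPN has a sum $S(V,k)$ for each state $k$ of $K_V$.
This sum has one edge for each state $v$ of $V$, with weight $P(v\mid k_{Pa(V)})$.
The edge leads to the product of $\lambda_{V=v}$, or $1$ if $V$ is hidden, and the sums $S(W,(k,v)_{K_W})$ for the forest children $W$.
The sums of the forest roots are multiplied together.
The simplification steps of BN2SPN do not affect the sums, their weights, or which sums lie below which sum edges.
The tree $T_\omega$ contains exactly the sums $S(V,\omega_{K_V})$.
So this SPN realizes $\B$, and case (b) applies if the entries are distinct.

A much weaker condition suffices.
\citet{butz2020} group sums into \emph{regions} by their scope and by the number of sums on a longest path from the root.
The regions are the sets $\{S(V,k)\}_k$.
Indeed, every forest leaf is observed, so different variables of equal forest depth have disjoint nonempty scopes.
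The sums in the region of $V$ have $r_V$ edges.
If $V$ is observed, they are the sums that reach its indicators without passing another sum.

We modify their test for conditioning sums so that it compares weights.
The \emph{label} of a sum is the multiset of its weights.
The \emph{label test} reports an edge $U\to V$ if two edges of some sum in the region of $U$ reach different sets of labels in the region of $V$.
It takes polynomial time.

\begin{theorem}
\label{th:verto}
Let $\Sp$ be compiled from $\B$ by BN2SPN.
Every edge reported by the label test is an edge of $\B$.
If each CPT has a row that is not a rearrangement of any other row of that CPT, then the test returns exactly the DAG of $\B$.
\end{theorem}
\begin{proof}
If $V$ is not a proper forest descendant of $U$, then $U\notin Pa(V)$ and no edge is reported.
Otherwise, consider the edge of $S(U,k)$ for the state $u$.
It lies on $T_\omega$ exactly when $\omega$ extends $(k,u)$, and every path starting with it lies on some induced tree.
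So it reaches exactly the sums $S(V,\omega_{K_V})$ for such $\omega$.
Their labels are the rows of $V$, as multisets, whose parent states are consistent with $(k,u)$.

If $U\notin Pa(V)$, this set of rows does not depend on $u$, and no edge is reported.
If $U\in Pa(V)$, choose $\omega$ that selects an entry from the distinguished row of $V$.
At $S(U,\omega_{K_U})$, the edge for $\omega_U$ reaches the label of that row.
The other edges reach only other rows, whose labels are different.
Hence $U\to V$ is reported.
\end{proof}

The condition allows uniform priors, repeated rows, and CPTs shared between variables.
Under it, compilation followed by decompilation is the identity on DAGs, which strengthens the idempotence proved by \citet{butz2020}.
If the entries within each CPT are distinct, then each pair of a region and one of its weights gives a marker of an entry event of a known CPT.
The second part of the proof of Theorem~\ref{th:tables} then recovers the tables in polynomial time, for every DAG.

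Some condition on the CPTs is necessary.

\begin{example}
Let $A$ and $B$ be hidden binary parents of an observed $X$, with an edge $A\to B$ and the rows $(0.3,0.7)$ and $(0.7,0.3)$ for $B$.
Replace $B$ by $A\oplus B$ and reorder the rows of $X$ accordingly.
This removes the edge $A\to B$ but does not change the output of BN2SPN.
\end{example}

When several BNs compile to the same SPN, one might ask for the sparsest.
We show that this is hard.
We use the theorem of \citet{colbourn1984} that it is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles.

\begin{theorem}
\label{th:hard}
Given an output $\Sp$ of BN2SPN on a BN with six variables, it is NP-hard to decide whether $\Sp$ is also an output of BN2SPN on a BN with at most nine edges.
\end{theorem}
\begin{proof}
Take a tripartite graph, and let $i$, $j$ and $k$ denote vertices of its first, second and third parts.
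We may assume that each two parts are joined by the same number $r$ of edges, since otherwise there is no partition.
We may also assume that the graph contains two isolated triangles, since adding them does not change the answer.

Form four lists of $r$ pairs.
The list $L_{12}$ contains the edges $(i,j)$, the list $L_{21}$ the edges $(k,i)$, and the list $L_{22}$ the edges $(k,j)$.
The list $L_{11}$ contains a pair $(i,i)$ for each edge $(i,j)$.
Choose distinct rationals $p_{a,s}\in(0,1/2)$ for $a\in\{1,2\}$ and all vertices $s$.

Define a BN $\B_0$ on $A,B,C,D_1,D_2,X$, in this order, with only $X$ observed.
The variable $C$ has $r$ states and the others are binary.
The variables $A,B,C$ are independent and uniform.
If the $c$-th pair of $L_{ab}$ is $(s,t)$, then given $(a,b,c)$ the row of $D_1$ is $(p_{a,s},1-p_{a,s})$ and the row of $D_2$ is $(p_{b,t},1-p_{b,t})$.
The variable $X$ has all five others as parents, and its rows have distinct labels.
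Let $\Sp$ be compiled from $\B_0$.
Its sums form a tree with six levels and $O(r)$ nodes.

Any BN $\B'$ that compiles to $\Sp$ has one variable per region, and we name these as in $\B_0$.
The label test on $\Sp$ reports the five edges into $X$ and the edges
\[
A\to D_1,\qquad C\to D_1,\qquad B\to D_2,\qquad C\to D_2 .
\]
For the two edges from $C$, this uses the two isolated triangles.
By Theorem~\ref{th:verto}, $\B'$ contains these nine edges.

Suppose that it has no others.
Number the states of $A$ as in $\B_0$.
The labels of $D_2$ reveal the index $b$, and the CPT of $D_2$ in $\B'$ does not depend on $A$.
So we can also number the states of $B$ as in $\B_0$, consistently for both states of $A$.
The label of $D_1$ given $(a,c)$ now determines a vertex $d_a(c)$, and the label of $D_2$ given $(b,c)$ determines a vertex $e_b(c)$.
Since $\B'$ compiles to $\Sp$,
\begin{equation}
\label{eq:lists}
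\bigl((d_a(c),e_b(c))\bigr)_{c=1}^r\ \text{ is a rearrangement of }L_{ab}\quad\text{for all }a,b.
\end{equation}
The list $L_{11}$ forces $d_1=e_1$.
The other three lists then say that the triples $(d_1(c),e_2(c),d_2(c))$ are triangles that use every edge exactly once.

Conversely, let the triangles $(i_c,j_c,k_c)$ partition the edges.
Then $d_1(c)=e_1(c)=i_c$, $e_2(c)=j_c$ and $d_2(c)=k_c$ satisfy \eqref{eq:lists}.
Renumber the edges of the four sums of $C$ accordingly, and read the CPTs from the renumbered tree.
The resulting BN compiles to $\Sp$ and has only the nine edges above.
\end{proof}

\section{Conclusion}

A compiled SPN determines more than the moral closure of its BN.
In each of our three cases, it determines the original DAG with all its hidden variables, and this DAG can be found in polynomial time without knowing the compiler.
For ACs, the parameter values play no role.
For BN2SPN, one distinguished row per CPT is enough.
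For all other SPNs that realize the BN with rational weights, almost all CPTs of polylogarithmic precision are covered.

The results have limits.
Case (c) requires exact weights and does not tolerate rounding.
Definition~\ref{def:real} excludes compilers that sum out a hidden variable numerically, and we make no claim about SPNs learned from data.
We also leave open whether the CPTs can always be recovered in polynomial time.

\end{document}
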